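# Holomorphic Logarithms and Stochastic Decompositions for Stationary Reflected Brownian Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural solvers for reflected Brownian motion (RBM) represent the stationary Laplace transform as the exponential of a network, and their approximation theory assumes that the transform has a holomorphic logarithm. We decide when this assumption holds for every positive recurrent semimartingale RBM in the quadrant. The transform is zero-free on the product of right half-planes if and only if the Varadhan–Williams parameter satisfies $\alpha\ge-1$, whatever the drift. Under orthogonal reflection, this means that the correlation is at least $-1/2$. Below the threshold, every exponential representation has relative error above 100% somewhere on a fixed circle. In high dimensions, arbitrarily weak correlations can produce zeros. We also interpret the logarithm probabilistically. For planar Harrison–Reiman models with $\alpha\ge0$, the stationary law is the convolution of its two normalized boundary measures with a third probability law. For $-1\le\alpha\le0$, the third factor moves to the other side of the identity. We determine all planar models that admit either decomposition.

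## 1 Introduction

The stationary law of a reflected Brownian motion describes long-run congestion in a heavily loaded network. It has product form under skew symmetry (Harrison and Williams, 1987). In two dimensions, Dieker and Moriarty (2009) characterized the densities that are finite sums of exponentials. Franceschi and Raschel (2019) then gave a general integral formula for the Laplace transform, and Bousquet-Mélou et al. (2025) classified its algebraic and differential nature.

Dai and Zhang (2026) learn the transform from the basic adjoint relationship (BAR) by writing it as the exponential of a neural network. Wang (2026) makes the network holomorphic and proves an approximation theorem under the assumption that the true transform has a holomorphic logarithm. This assumption is automatic near the origin. Training and inversion, however, use complex arguments far from the origin, where the transform of a positive measure can vanish. We ask whether the logarithm exists and, when it does, what its nonseparable part represents.

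We answer the first question completely in two dimensions (Theorem 1). The answer depends only on the parameter $\alpha$ of Varadhan and Williams (1985). Its familiar thresholds are $0$, $1$ and $2$, which govern visits to the corner, the semimartingale property and absorption. Zeros appear at a different threshold, $\alpha=-1$. In higher dimensions, testing each pair of coordinates is not sufficient (Proposition 1).

The second question leads to an extension of product form (Theorem 2). We divide the interior transform by the two boundary transforms and normalize. The quotient equals one under skew symmetry. Throughout the zero-free part of the Harrison–Reiman class, either the quotient or its reciprocal is the transform of a probability law.

The closest earlier work is that of Franceschi and Raschel (2019). Our Lemma A.1 recasts their solution in double sine functions, in the manner of the wedge diffraction solution of Malyuzhinets (1958). We include a short proof valid for all stable drifts. That solution writes the interior transform as a sum of two terms and does not say whether they can cancel. To decide this, we combine a zero count from the theory of generalized Nevanlinna functions (Krein and Langer, 1977) with the cross theorem of several complex variables (Siciak, 1969; Alehyane and Zeriahi, 2001).

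Theorem 2 is in the spirit of the queueing decomposition of Fuhrmann and Cooper (1985). Related factorizations include quasi-product forms for fluid networks (Dębicki et al., 2007) and decompositions into independent blocks (Dai et al., 2015). For orthogonal reflection, splitting a path at simultaneous ladder times goes back to Greenwood and Shaked (1977), and a related independence property appears in Duplantier et al. (2021). To our knowledge, neither Theorem 1 nor Theorem 2 has appeared before.

Section 2 fixes the model. Sections 3 and 4 state the results, Section 5 works out examples, and Sections 6–7 discuss their scope. The main proofs are in the appendices.

## 2 RBM Stationary Laws and Their Transforms

### 2.1 The stationary problem

A semimartingale RBM in $\mathbb R_+^d$ has the form
$$Z(t)=Z(0)+\mu t+B(t)+RY(t).$$
Here $B$ is a Brownian motion with positive definite covariance $\Sigma$, and the regulator $Y_k$ increases only on the face $\{z_k=0\}$. We write $Z$ for a vector with the stationary law.

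Unless stated otherwise, $d=2$. After rescaling the coordinates and regulators,
$$\Sigma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad R=\begin{pmatrix}1&r_1\\ r_2&1\end{pmatrix}.$$
A stationary law exists exactly when
$$\Delta:=1-r_1r_2>0,\qquad m:=-R^{-1}\mu>0 \tag{1}$$
(Harrison and Hasenbein, 2009). We assume (1) throughout. The *Harrison–Reiman class* consists of the models with $r_1,r_2\le0$.

Define the wedge and reflection angles $\beta,\delta_1,\delta_2\in(0,\pi)$ and the parameter $\alpha$ by
$$\rho=-\cos\beta,\qquad r_j=\frac{\sin(\beta-\delta_j)}{\sin\delta_j},\qquad \alpha=\frac{\delta_1+\delta_2-\pi}{\beta}.$$
Condition (1) implies $\alpha<1$. Skew symmetry is the case $\alpha=0$.

### 2.2 Transforms and the basic adjoint relationship

Let $\mathbb C_+=\{\Re z>0\}$ and $\Pi=\mathbb C\setminus(-\infty,0]$. For the stationary process, put
$$\phi_0(\theta)=\mathbb E\,e^{-\theta\cdot Z},\qquad \phi_k=\mathbb E\int_0^1e^{-\theta\cdot Z(u)}\,dY_k(u).$$
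The boundary transform $\phi_k$ does not depend on $\theta_k$, and $\phi_k(0)=m_k$. For $\Re\theta\ge0$, the BAR reads
$$K(\theta)\phi_0(\theta)=L_1(\theta)\phi_1(\theta_2)+L_2(\theta)\phi_2(\theta_1), \tag{2}$$
where
$$L_1=\theta_1+r_2\theta_2,\qquad L_2=r_1\theta_1+\theta_2,\qquad K=\tfrac12\theta^{\mathsf T}\Sigma\theta+m_1L_1+m_2L_2. \tag{3}$$

Appendix A shows that the boundary transforms have no zeros in $\mathbb C_+$. We can therefore define
$$G_1(\theta_1)=\frac1{\phi_2(\theta_1)},\qquad G_2(\theta_2)=\frac1{\phi_1(\theta_2)},\qquad H=\phi_0G_1G_2.$$
We call $H$ the *interaction factor*. It has the same zeros as $\phi_0$ in $\mathbb C_+^2$, and (2) becomes
$$KH=N,\qquad N:=L_1G_1+L_2G_2. \tag{4}$$

## 3 Holomorphic Logarithms

### 3.1 The planar criterion

**Theorem 1 (Existence of the logarithm).** *Under (1), the following are equivalent.*

1. *$\phi_0$ has a holomorphic logarithm on $\mathbb C_+^2$.*
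2. *$\phi_0$ extends to a zero-free holomorphic function on*
$$\Omega=\{\theta\in\Pi^2:\ |\arg\theta_1|+|\arg\theta_2|<\pi\}.$$
3. *$\alpha\ge-1$.*
4. *$(r_1-2\rho)_+\,(r_2-2\rho)_+\le1$, where $x_+=\max(x,0)$.*

The proof (Appendix B) first fixes one argument on the positive axis. For $\alpha>-1$, a quadratic-form argument limits the number of nonreal zeros of $N$ in the other argument. The real zeros and the roots of $K$ already use up that allowance. The cross theorem then carries zero-freeness from these slices to $\Omega$. For $\alpha<-1$, zeros are found in a scaling limit at infinity, except when $\alpha=-2$, which needs a separate argument.

### 3.2 Consequences for exponential representations

**Corollary 1.**

*(i) If $d=2$ and $\alpha\ge-1$, every compact subset of $\mathbb C_+^2$ lies in an open polydisc that contains the origin and on which $\phi_0,\phi_1,\phi_2$ have holomorphic logarithms.*

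*(ii) In any dimension, suppose that $\phi_0$ has a zero in $\mathbb C_+^d$. Then there is a circle $\Gamma\subset\mathbb C_+^d$ on which $\phi_0\neq0$ and*
$$\max_\Gamma\,\bigl|e^{f}/\phi_0-1\bigr|>1\quad\text{for every continuous } f:\Gamma\to\mathbb C.$$

*Proof.* (i) For large $c$, the closed polydisc $\{|\theta_j-c|\le c\}$ contains the compact set. It leaves $\mathbb C_+^2$ only where a coordinate is zero, and $\phi_0\ne0$ at those points by Hurwitz's theorem. The transforms are holomorphic near this polydisc by (G1) and (G4) of Appendix A. Hence they are zero-free on a slightly larger one.

(ii) Choose a complex line through the zero on which $\phi_0$ is not identically zero, and take a small circle around the zero in that line. Along the circle, $\phi_0$ has positive winding number and $e^f$ has winding number zero. Their quotient therefore takes a negative real value. ∎

Part (i) verifies the hypothesis of Wang's approximation theorem. Part (ii) applies at every width, with or without interaction blocks, and whether or not the network is holomorphic.

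### 3.3 Higher dimensions

When $R=I$, each pair of coordinates is itself a planar RBM. Theorem 1 and Hurwitz's theorem then show that a single correlation below $-1/2$ forces a zero in $\mathbb C_+^d$. The converse fails for every $d\ge3$.

**Proposition 1 (Zeros under weak correlation).** *Let $R=I_d$ and $\mu=-\mathbf 1$, and let $\Sigma$ have unit diagonal and all other entries equal to $\rho$. For each $d\ge2$ there is $\varepsilon_d>0$ such that $\phi_0$ has a zero in $\mathbb C_+^d$ whenever*
$$-\frac1{d-1}<\rho<-\frac1{d-1}+\varepsilon_d.$$

The proof is in Appendix D.

## 4 Stochastic Decompositions

Let $\xi=(\xi_1,\xi_2)$ have independent coordinates, where $\xi_j$ follows the normalized boundary measure on the $z_j$-axis. Then
$$\mathbb E\,e^{-\theta\cdot Z}=\mathbb E\,e^{-\theta\cdot\xi}\;\frac{H(\theta)}{H(0)}.$$
Thus $\log\phi_0$ is a separable function plus $\log(H/H(0))$. The next theorem determines when this remainder is, up to sign, the log transform of a probability law.

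**Theorem 2 (Boundary decompositions).** *Assume (1).*

*(i) There is a random vector $V\ge0$, independent of $\xi$, with*
$$Z\overset d=\xi+V$$
*if and only if either $\alpha=0$, or $\alpha>0$ and $r_1,r_2\le0$.*

*(ii) There is a random vector $V\ge0$, independent of $Z$, with*
$$Z+V\overset d=\xi$$
*if and only if either $\alpha\in\{-1,0\}$, or $-1<\alpha<0$ and $r_1,r_2\le0$.*

The proof (Appendix C) inverts $H$. Its inverse transform solves the stationary forward equation inside the quadrant. Its boundary values have the signs of $-\alpha r_2$ and $-\alpha r_1$. A maximum principle, with a barrier at the corner, then determines its sign.

In the Harrison–Reiman class, the logarithm therefore exists exactly when one of the two decompositions holds. Case (i) gives
$$\mathbb P(Z_1+Z_2>t)\ge\mathbb P(\xi_1+\xi_2>t)\qquad\text{for every } t,$$
and case (ii) gives the reverse inequality.

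## 5 Examples

The following formulas are specializations of Lemma A.1 and (4).

### 5.1 The Harrison benchmark

Take $\Sigma=I$, $\mu=(-1,0)$, $r_1=0$ and $r_2=-1$, as in Dai and Zhang (2026) and Wang (2026). Here $\alpha=1/2$, so the logarithm exists and $Z\overset d=\xi+V$. The variables $\xi_1,\xi_2$ are gamma with shape $1/2$ and rates $2$ and $1$. With $u=\sqrt{2+\theta_1}$ and $w=\sqrt{1+\theta_2}$,
$$\mathbb E\,e^{-\theta\cdot V}=\frac{\sqrt2\,u+2w}{u^2+w^2+\sqrt2\,uw-1}.$$
The means decompose as $(\frac12,\frac34)=(\frac14,\frac12)+(\frac14,\frac14)$.

### 5.2 Orthogonal reflection at and below the threshold

Take $R=I$ and $\mu=-\mathbf 1$. At $\rho=-1/2$ we have $\alpha=-1$ and $H\propto4+\theta_1+\theta_2$. Adding one common $\mathrm{Exp}(4)$ variable to both coordinates of $Z$ makes them independent.

At $\rho=-1/\sqrt2$ we have $\alpha=-2$ and
$$H\propto x_1^2+x_2^2+\sqrt2\,x_1x_2-\tfrac12,\qquad x_j=\cos\tfrac\pi8+\tfrac1{\sqrt2}\,\theta_j\sin\tfrac\pi8 .$$
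This vanishes at $x_{1,2}=u\pm iv$ whenever $(2-\sqrt2)v^2=(2+\sqrt2)u^2-\frac12$. The resulting curve of zeros enters $\mathbb C_+^2$ at $\theta\approx(7.50i,-7.50i)$.

## 6 Discussion

**Representation and inversion.** Corollary 1(ii) concerns the joint transform, which is the object constrained during training. It does not by itself bound the error of a tail probability computed from the diagonal $\phi_0(s\mathbf 1)$. In two dimensions the boundary transforms always have logarithms. A solver can therefore avoid the obstruction by representing them as exponentials and recovering $\phi_0$ from (2).

**Scope and future directions.** Both classifications are planar. We have no criterion for $d\ge3$, and we do not decide whether the ten-dimensional correlated benchmark of Wang (2026) is zero-free. Condition 4 of Theorem 1 says that $(2\Sigma-R)u\ge0$ for some nonzero $u\ge0$. It would be interesting to know whether the matrix $2\Sigma-R$ also controls zeros in higher dimensions.

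## 7 Conclusion

The stationary transform of a planar RBM has a holomorphic logarithm on $\mathbb C_+^2$ precisely when $\alpha\ge-1$. In the Harrison–Reiman class, this is also the range in which one of the laws of $Z$ and $\xi$ is a convolution factor of the other. The two laws exchange roles at skew symmetry.

## References

- Alehyane, O. and Zeriahi, A. (2001). Une nouvelle version du théorème d'extension de Hartogs pour les applications séparément holomorphes entre espaces analytiques. *Ann. Polon. Math.* 76.
- Bousquet-Mélou, M., Elvey Price, A., Franceschi, S., Hardouin, C. and Raschel, K. (2025). On the stationary distribution of reflected Brownian motion in a wedge: differential properties. *Electron. J. Probab.* 30.
- Dai, J. G., Miyazawa, M. and Wu, J. (2015). Decomposable stationary distribution of a multidimensional SRBM. *Stochastic Process. Appl.* 125.
- Dai, J. and Zhang, Z. (2026). Deep learning method for stationary distribution of reflected Brownian motion. arXiv:2607.08091.
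- Dębicki, K., Dieker, A. B. and Rolski, T. (2007). Quasi-product forms for Lévy-driven fluid networks. *Math. Oper. Res.* 32.
- Dieker, A. B. and Moriarty, J. (2009). Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. *Electron. Commun. Probab.* 14.
- Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* 20.
- Duplantier, B., Miller, J. and Sheffield, S. (2021). Liouville quantum gravity as a mating of trees. *Astérisque* 427.
- Franceschi, S. and Raschel, K. (2019). Integral expression for the stationary distribution of reflected Brownian motion in a wedge. *Bernoulli* 25.
- Fuhrmann, S. W. and Cooper, R. B. (1985). Stochastic decompositions in the M/G/1 queue with generalized vacations. *Oper. Res.* 33.
- Greenwood, P. and Shaked, M. (1977). Fluctuations of random walk in $R^d$ and storage systems. *Adv. Appl. Probab.* 9.
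- Harrison, J. M. and Hasenbein, J. J. (2009). Reflected Brownian motion in the quadrant: tail behavior of the stationary distribution. *Queueing Syst.* 61.
- Harrison, J. M. and Williams, R. J. (1987). Multidimensional reflected Brownian motions having exponential stationary distributions. *Ann. Probab.* 15.
- Kharchev, S., Lebedev, D. and Semenov-Tian-Shansky, M. (2002). Unitary representations of $U_q(\mathfrak{sl}(2,\mathbb R))$, the modular double and the multiparticle $q$-deformed Toda chains. *Comm. Math. Phys.* 225.
- Krein, M. G. and Langer, H. (1977). Über einige Fortsetzungsprobleme, die eng mit der Theorie hermitescher Operatoren im Raume $\Pi_\kappa$ zusammenhängen, I. *Math. Nachr.* 77.
- Malyuzhinets, G. D. (1958). Excitation, reflection and emission of surface waves from a wedge with given face impedances. *Sov. Phys. Dokl.* 3.
- Siciak, J. (1969). Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Ann. Polon. Math.* 22.
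- Varadhan, S. R. S. and Williams, R. J. (1985). Brownian motion in a wedge with oblique reflection. *Comm. Pure Appl. Math.* 38.
- Wang, K. (2026). Holomorphic Cauchy networks for efficient stationary tail computation in high-dimensional reflected Brownian motions. arXiv:2610.36558.

# Appendices

Appendix A treats the boundary transforms. Appendices B, C and D prove Theorem 1, Theorem 2 and Proposition 1. Throughout, $\kappa=1-\alpha$.

## A The Boundary Transforms

### A.1 Normalization

Brownian scaling multiplies $\mu$ by a positive constant and divides $Z$ by the same constant. We may therefore assume
$$-\mu=\sin\beta\,(\sin\vartheta_2,\ \sin\vartheta_1),\qquad \vartheta_1+\vartheta_2=\beta .$$
Direct calculation gives
$$\Delta=\frac{\sin\beta\,\sin(\delta_1+\delta_2-\beta)}{\sin\delta_1\sin\delta_2},\qquad m_j=\frac{\sin^2\beta\,\sin(\delta_j-\vartheta_j)}{\Delta\sin\delta_j}.$$
By (1), the angle $\delta_1+\delta_2-\beta=\pi-\kappa\beta$ lies in $(0,\pi)$. Hence $0<\kappa<\pi/\beta$.

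Choose $\vartheta_1$ modulo $2\pi$ so that $\delta_1-\vartheta_1\in(0,\pi)$. Then $\delta_2-\vartheta_2$ lies in $(-\pi,\pi)$ and has positive sine, so it also lies in $(0,\pi)$. With $A_j=2\delta_j-\vartheta_j$, it follows that
$$|\vartheta_j|<A_j<2\pi-|\vartheta_j|. \tag{A.1}$$

The smooth conic $K=0$ is parameterized by
$$\theta(s)=\bigl(\cos s-\cos\vartheta_1,\ \cos(\beta-s)-\cos\vartheta_2\bigr),\qquad s\in\mathbb C.$$
Along it,
$$\begin{aligned}\sin\delta_2\,L_1&=-2\sin\beta\,\sin\tfrac{s-\vartheta_1}2\,\sin\tfrac{A_2-\beta+s}2,\\ \sin\delta_1\,L_2&=2\sin\beta\,\sin\tfrac{s-\vartheta_1}2\,\sin\tfrac{A_1-s}2.\end{aligned} \tag{A.2}$$

### A.2 A product formula

Put $\omega=2\pi+2\beta$, and let $S$ be the double sine function with periods $2\beta$ and $2\pi$. We use the following standard properties (Kharchev et al., 2002, Appendix A). The function $S$ is meromorphic and is positive on $(0,\omega)$. Its zeros are $-2k\beta-2l\pi$ and its poles are $\omega+2k\beta+2l\pi$, for integers $k,l\ge0$, with multiplicity equal to the number of representations. It satisfies
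$$S(z)=2\sin\tfrac z2\;S(z+2\beta)=2\sin\tfrac{\pi z}{2\beta}\;S(z+2\pi),\qquad S(z)S(\omega-z)=1.$$
For a real constant $C$, uniformly for bounded $\Re z$,
$$S(z)\sim\exp\Bigl(\pm i\Bigl[\tfrac{(z-\omega/2)^2}{8\beta}-C\Bigr]\Bigr)\qquad(\Im z\to\pm\infty).$$

Define
$$E(s;a,a')=S(a+s)S(a-s)S(a'+s)S(a'-s),\qquad E_j(s)=E(s;A_j,A_{3-j}+\beta).$$
By (A.1), the two parameters of $E_1$ satisfy
$$a+a'=\omega-2\kappa\beta,\qquad |\vartheta_1|<a,a'<\omega-\beta-|\vartheta_2|. \tag{A.3}$$
Thus $E_1$ is even, and its zeros and poles are real. It has no zero with $|s|\le|\vartheta_1|$ and no pole with $|s|\le\beta+|\vartheta_2|$. Moreover, $E_1(s)\sim e^{\mp i\kappa s}$ as $\Im s\to\pm\infty$. The symmetric statements hold for $E_2$.

The shift by $2\beta$ gives
$$E(s;a,a')=2(\cos s-\cos a)\,E(s;a+2\beta,a'). \tag{A.4}$$
It also gives $E_1(s)/E_2(\beta-s)=\sin\frac{A_1-s}2\big/\sin\frac{A_2-\beta+s}2$. By (A.2),
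$$\sin\delta_2\,L_1(\theta(s))\,E_1(s)+\sin\delta_1\,L_2(\theta(s))\,E_2(\beta-s)=0. \tag{A.5}$$

Set $M(w)=E(w;a+\pi,a'+\pi)$. The shift by $2\pi$ gives
$$E(\pi-w;a,a')=4M(w)\sin\tfrac{\pi(a-\pi+w)}{2\beta}\,\sin\tfrac{\pi(a'-\pi+w)}{2\beta}.$$
Since $M$ is even, whenever $a+a'=\omega-2\kappa\beta$ we obtain
$$E(\pi-w)-E(\pi+w)=4\sin(\pi\kappa)\,\sin(\pi w/\beta)\,M(w). \tag{A.6}$$

**Lemma A.1.** *There is $c>0$ such that, for $j=1,2$,*
$$G_j(\theta_j)=c\,\sin\delta_{3-j}\;E_j\bigl(\arccos(\theta_j+\cos\vartheta_j)\bigr).$$

*Proof.* Let $D_j=\{s:\ \beta-\pi<\Re s<\pi,\ \Re\theta_j(s)>0\}$. The functions
$$u_1(s)=\sin\delta_2\,E_1(s)\,\phi_2(\theta_1(s)),\qquad u_2(s)=\sin\delta_1\,E_2(\beta-s)\,\phi_1(\theta_2(s))$$
are holomorphic on $D_1$ and $D_2$, respectively. They agree on $D_1\cap D_2$ by (2) and (A.5).

For $s=\sigma+it$,
$$\sin(\beta-\sigma)\,\Re\theta_1(s)+\sin\sigma\,\Re\theta_2(s)=\sin\beta\,\bigl(\cosh t-\cos(\sigma-\vartheta_1)\bigr).$$
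Apart from at most one point, the strip $0\le\sigma\le\beta$ is therefore covered by $D_1\cup D_2$, with its left edge in $D_1$ and its right edge in $D_2$.

We have $u_1(-s)=u_1(s)$ and $u_2(2\beta-s)=u_2(s)$. So the glued function extends to an even, $2\beta$-periodic function. Since $|\phi_k|\le m_k$ on $\mathbb C_+$, it is bounded by a constant times $e^{\kappa|t|}$. In particular, the omitted points are removable. Because $\kappa<\pi/\beta$, all its nonconstant Fourier coefficients vanish. The constant is positive, as one sees at $s=it$ with $t>0$. ∎

The lemma has four consequences.

**(G1)** $G_j$ is meromorphic off $(-\infty,-1-\cos\vartheta_j]$. It is holomorphic and nonzero at every point of $\Pi\cup\{0\}$, and $G_j(z)\sim c\sin\delta_{3-j}\,(2z)^\kappa$ at infinity.

**(G2)** By (A.5), $N(\theta(s))\equiv0$ on $\beta-\pi<\Re s<\pi$.

**(G3)** If $\kappa$ is an integer, $G_j$ is a polynomial of degree $\kappa$ with negative real roots. This follows from (A.4) and (G1), since $E\equiv1$ when $a+a'=\omega$. By (G2), $H$ is then a polynomial of degree $\kappa-1$.

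**(G4)** $Z$ has an exponential moment. Indeed, (2) gives $\phi_0(z,0)=(m_1+r_1\phi_2(z))/(z/2-\mu_1)$. This function is meromorphic near $0$ and bounded for $z>0$, so it is holomorphic at $0$. The Pringsheim–Landau theorem applies to $Z_1$, and likewise to $Z_2$.

### A.3 A positive representation

**Lemma A.2.** *If $0<\kappa<1$, then $G_j=P$. If $1<\kappa<2$, then $G_j(z)=(z-b)P(z)$ for some $b<0$. In both cases*
$$P(z)=P(0)+\int_{[\tau_0,\infty)}\Bigl(\frac1\tau-\frac1{\tau+z}\Bigr)\,\nu(d\tau), \tag{A.7}$$
*where $\tau_0>0$ and $\nu$ is a positive measure with infinite support. In the second case, $\tau_0>-b$.*

*Proof.* First let $0<\kappa<1$, $0<a\le a'$ and $a+a'=\omega-2\kappa\beta$. Put $g(x)=E(\arccos x;a,a')$. We show that $\Im g\ge0$ in the upper half-plane.

Since $a'>\pi$, the zeros of $E$ in $[0,\pi]$ are the points $a+2k\beta$ in that interval, and its poles there are the points $a+2\kappa\beta+2k\beta$. They are simple and alternate, beginning with a zero. As $g>0$ on $[1,\infty)$, every pole of $g$ in $(-1,1)$ has negative residue.

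On the cut, (A.6) with $w=it$ gives
$$\Im g(-\cosh t+i0)=2\sin(\pi\kappa)\sinh(\pi t/\beta)\,M(it)>0\qquad(t>0).$$
Hence $\liminf\Im g\ge0$ at every real point other than $-1$. Also $g=O(|x+1|^{-1/2})$ near $-1$, and $g=O(|x|^\kappa)$ at infinity. The Phragmén–Lindelöf principle gives $\Im g\ge0$. The Nevanlinna representation and (G1) now give (A.7). There is no linear term because $\kappa<1$.

For $1<\kappa<2$, the smaller parameter $a$ of $E_j$ lies in $(|\vartheta_j|,\pi)$. Apply (A.4) and put $b=\cos a-\cos\vartheta_j<0$. The first part of the proof applies to $E(s;a+2\beta,a')$, with $\kappa-1$ in place of $\kappa$. This function has no positive pole below $\min(a+2\beta,a')+2(\kappa-1)\beta$, which exceeds $a$. Hence $\tau_0>-b$. ∎

## B Proof of Theorem 1

We have $r_j-2\rho=\sin(\beta+\delta_j)/\sin\delta_j$ and
$$(r_1-2\rho)(r_2-2\rho)-1=\frac{\sin\beta\,\sin(\beta+\delta_1+\delta_2)}{\sin\delta_1\sin\delta_2}.$$
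So condition 4 fails exactly when $\beta+\delta_1+\delta_2<\pi$, that is, when $\alpha<-1$. Condition 2 implies condition 1, since $\mathbb C_+^2$ is a convex subset of $\Omega$. It remains to prove condition 2 for $\kappa\le2$, and to find a zero in $\mathbb C_+^2$ for $\kappa>2$.

### B.1 Counting zeros

Let $F=P+Q$, where $P$ has the form (A.7). Let $Q$ be a real rational function, bounded at infinity, with simple real poles $e_i$ and residues $c_i$. Call a zero of $F$ *exceptional* if either

- it lies in the upper half-plane, or
- it is a real point at which $P$ and $Q$ are analytic and $F'\le0$.

Nonreal exceptional zeros are counted with multiplicity, and real ones are counted once.

**Lemma B.1.** *If $k$ of the residues $c_i$ are positive, then $F$ has at most $k$ exceptional zeros.*

*Proof.* We have
$$\frac{F(z)-F(\bar w)}{z-\bar w}=\int\frac{\nu(d\tau)}{(\tau+z)(\tau+\bar w)}-\sum_i\frac{c_i}{(z-e_i)(\bar w-e_i)}.$$
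Suppose there are $k+1$ exceptional zeros. Evaluate this kernel at them, using successive derivatives in $z$ and $\bar w$ at a repeated zero. The left side gives a diagonal matrix with nonpositive entries. The integral gives a positive definite Gram matrix, because $\nu$ has infinite support. The terms with $c_i>0$ subtract a matrix of rank at most $k$, and the other terms are positive semidefinite. So the right side is positive in some direction, a contradiction. ∎

We locate real exceptional zeros with the following observation.

**(★)** Suppose that $u<v$, that $P$ and $Q$ are analytic on $[u,v]$, and that $F(u)\ge0\ge F(v)$. Then $[u,v]$ contains an exceptional zero. An endpoint may instead be a pole, with $F(u+)=+\infty$ or $F(v-)=-\infty$.

Indeed, if $F'>0$ at every zero, then $F$ stays positive to the right of $u$.

### B.2 Slices through positive arguments

**Lemma B.2.** *Let $\kappa\in(0,1)\cup(1,2)$ and $\theta_2>0$. Then $H(\cdot,\theta_2)$ extends to a zero-free holomorphic function on $\Pi$. The same holds with the coordinates exchanged.*

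*Proof.* Write $z=\theta_1$. Any nonreal root of $K(\cdot,\theta_2)$ has a parameter of the form $s=\beta\pm it$. By (G2), $H=N/K$ is therefore jointly holomorphic near each point with $z$ nonreal and $\theta_2>0$. It is holomorphic and positive for $z>0$. By conjugation, it suffices to exclude zeros in the upper half-plane. By Hurwitz's theorem, we may omit finitely many values of $\theta_2$.

Put $e=-r_2\theta_2$, so that $L_1=z-e$. At $z=e$ we have $L_2=\Delta\theta_2>0$, and hence $K>0$ by (3). Define
$$F=\frac{N}{z-e}\quad(\kappa<1),\qquad F=\frac N{(z-e)(z-b)}\quad(\kappa>1).$$
We omit the value of $\theta_2$, if there is one, for which $e=b$. By Lemma A.2, $F=P+Q$ has the form treated in Lemma B.1.

For $\kappa<1$, the only residue of $Q$ is $\Delta\theta_2G_2>0$, so $k=1$. For $\kappa>1$, we have $k\le2$, and the residue at $e$ is $\Delta\theta_2G_2/(e-b)$. If $k=2$, then $b<e$, and (★) gives an exceptional zero $z_0\in(b,e)$.

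We will exhibit at least $k$ distinct exceptional zeros, each of them real or a root of $K$. A zero of $H$ in the upper half-plane would add one to this count, contradicting Lemma B.1.

*Case 1: $\theta_2+\cos\vartheta_2>1$.* Then $K(\cdot,\theta_2)$ has a root in the upper half-plane. This root, together with $z_0$ if $k=2$, suffices.

After omitting one more value of $\theta_2$, we may otherwise write $\theta_2+\cos\vartheta_2=\cos\eta$ with $0<\eta<|\vartheta_2|$. The roots of $K$ are then
$$X_\pm=\cos(\beta\mp\eta)-\cos\vartheta_1,\qquad X_-<X_+.$$
The point $e$ never lies in $[X_-,X_+]$, because $K>0$ at $e$. As $\eta\uparrow|\vartheta_2|$, the roots have distinct limits and $e\to0$. The root that tends to $0$ is $X_-$ if $\vartheta_2<0$, and $X_+$ if $\vartheta_2>0$. By continuity, for every $\eta$, we have $e<X_-$ in the first situation and $e>X_+$ in the second.

*Case 2: real roots and $\vartheta_2<0$.* Here $\beta+\eta<\vartheta_1<\pi$, so $X_->0$. At $X_-$ we have $H>0$ and $\partial_zK<0$, and the denominator of $F$ is positive. Thus $X_-$ is exceptional. If $k=2$, it differs from $z_0$, since $z_0<e$.

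*Case 3: real roots and $\vartheta_2>0$.* Omit the values of $\theta_2$ for which $\beta+\eta=\pi$ or $b\in\{X_-,X_+\}$. Since $E_1$ has no pole with $|s|\le\beta+\vartheta_2$, the function $P$ is analytic on $[X_-,\infty)$. By (G2), $N(X_+)=0$. For $\kappa<1$, applying (★) on $[X_+,e]$ finishes the proof.

For $\kappa>1$, we first show that
$$N(X_-)\ge0. \tag{B.1}$$
If $\beta+\eta<\pi$, then $N(X_-)=0$ by (G2). Otherwise $\beta+\eta=\pi+w$ with $0<w<\beta$, and (A.5) and (A.6) give
$$\begin{aligned}N(X_-)&=c\sin\delta_2\,(X_--e)\,\bigl[E_1(\pi-w)-E_1(\pi+w)\bigr]\\&=4c\sin\delta_2\,(X_--e)\sin(\pi\kappa)\sin(\pi w/\beta)\,M(w).\end{aligned}$$
By (A.3), all four arguments of $S$ in $M(w)$ lie in $(0,\omega)$, so $M(w)>0$. Both $X_--e$ and $\sin\pi\kappa$ are negative. This proves (B.1).

If $b>X_+$, then (★) applies on $[X_-,X_+]$. When $k=2$, the zero it gives differs from $z_0$, since $z_0>b$.

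If $b<X_+$, the residue at $e$ is positive, and (★) applies on $[X_+,e]$. When $k=2$, the residue at $b$ is also positive. Then (B.1) shows that (★) applies on the interval between $b$ and $X_-$, in either order. That interval is disjoint from $[X_+,e]$, so it supplies the second zero. ∎

### B.3 From slices to two complex variables

The cross theorem (Siciak, 1969; Alehyane and Zeriahi, 2001) includes the following statement. Let $D\subset\mathbb C$ be conformally a disc, and let $A\subset D$ be locally regular, with relative extremal function $h_A$. Every separately holomorphic function on $(D\times A)\cup(A\times D)$ extends holomorphically to
$$\{\theta\in D^2:\ h_A(\theta_1)+h_A(\theta_2)<1\}.$$
For $D=\Pi$ and $A=(0,\infty)$, we have $h_A(z)=|\arg z|/\pi$, and this set is $\Omega$.

Let $\kappa\in(0,1)\cup(1,2)$. By Lemma B.2 and (G1), the theorem applies to both $\phi_0$ and $1/\phi_0$. The product of the two extensions equals $1$ on $(0,\infty)^2$, and hence on $\Omega$. This proves condition 2.

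For $\kappa\in\{1,2\}$, the function $H$ is affine by (G3) and positive on $[0,\infty)^2$. Its constant term is therefore positive and its other coefficients are nonnegative. On $\Omega$, the numbers $1,\theta_1,\theta_2$ lie in a sector of opening less than $\pi$. Hence $H\neq0$ there.

### B.4 Zeros below the threshold

For every $\kappa$, (G1) and (4) give
$$T^{1-\kappa}H(T\theta)\longrightarrow H_\infty(\theta)=C\,\frac{\theta_2^{\kappa-1}\,p(t)}{t^2-2t\cos\beta+1}\qquad(T\to\infty), \tag{B.2}$$
where $C>0$, $t=\theta_1/\theta_2$ and
$$p(t)=\sin\delta_2\,(t+r_2)\,t^\kappa+\sin\delta_1\,(1+r_1t).$$
The convergence is locally uniform on $\mathbb C_+^2$ off the set $\theta^{\mathsf T}\Sigma\theta=0$. By the maximum principle, it is locally uniform on all of $\mathbb C_+^2$.

We have $p>0$ on $[0,\infty)$. Indeed, $H_\infty/(\theta_1\theta_2)^\kappa$ is a positive multiple of $\lim T^{1+\kappa}\phi_0(T\theta)$. It is therefore nonnegative and nonincreasing in $\theta_1>0$, so a positive zero would force $p$ to vanish on a half-line. Note also that $p(-r_2)=\Delta\sin\delta_1>0$.

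Suppose that $p$ has at least two zeros in the upper half-plane, counted with multiplicity. The denominator in (B.2) cancels only one of them. So $H_\infty$ vanishes at some point $(t^{1/2},t^{-1/2})\in\mathbb C_+^2$, and Hurwitz's theorem gives a zero of $H$. We now count these zeros for $\kappa>2$.

*Noninteger $\kappa$.* On the upper side of the negative axis, $p$ is real only at $-r_2$ (if $r_2>0$), where it is positive. Thus its values on the real line avoid $(-\infty,0]$. Along a large semicircle, its argument increases by $(\kappa+1)\pi+o(1)$. By the argument principle, the number of zeros in the upper half-plane is the integer nearest to $(\kappa+1)/2$. This is at least two.

*Integer $\kappa\ge5$.* The polynomial $p''$ is $t^{\kappa-2}$ times a linear function. By Rolle's theorem, $p$ has at most three negative roots. Its degree is at least six, so it has at least two conjugate pairs of nonreal roots.

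*$\kappa=4$.* We have $p(-v)>0$ for $0\le v\le r_2$. For $v>\max(r_2,0)$,
$$\frac{d}{dv}\,\frac{p(-v)}{v-r_2}=-4v^3\sin\delta_2-\frac{\Delta\sin\delta_1}{(v-r_2)^2}<0.$$
So the quintic $p$ has one real root, which is simple, and two conjugate pairs.

*$\kappa=3$.* Write $H=H(0)+\ell+q$, where $\ell$ is linear and $q=H_\infty$ is quadratic. If $q(t,1)$ has nonreal roots, the preceding argument applies. Otherwise its roots are $-v_1$ and $-v_2$, with $0<v_1\le v_2$. Since $p(-r_2)>0$, we have $r_2\notin[v_1,v_2]$.

By (G3), $G_j=C_j(\theta_j^3+g_j\theta_j^2+\cdots)$ with $C_j,g_j>0$. Evaluate the homogeneous parts of (4) at $\theta=(-v_i,1)$. The part of degree four gives $C_2L_2=C_1L_1v_i^3$. The part of degree three then gives
$$\tfrac12\theta^{\mathsf T}\Sigma\theta\;\ell(\theta)=C_1(r_2-v_i)\,v_i^2\,(g_1+g_2v_i).$$
Hence $\ell(-v,1)$ has the same strict sign at $v_1$ and $v_2$, and it does not vanish between them. It follows that $q$ is positive on the nonzero real vectors in $\ker\ell$.

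Take a small $x\in(0,\infty)^2$. By continuity, $q(y)>0$ for every nonzero real $y$ orthogonal to $\nabla H(x)$. Scale $y$ so that $q(y)=H(x)$. Then
$$H(x+iy)=H(x)-q(y)+i\,\nabla H(x)\cdot y=0.$$
This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

Decomposition (i) holds exactly when $H/H(0)$ is the Laplace transform of a probability law on $\mathbb R_+^2$. Decomposition (ii) holds exactly when $H(0)/H$ is.

### C.1 Necessity and the integer cases

If (i) holds, $H$ is bounded on the positive quadrant, so $\kappa\le1$ by (B.2). If (ii) holds, $1/H$ is bounded and holomorphic on $\mathbb C_+^2$, so $1\le\kappa\le2$ by (B.2) and Theorem 1.

For $\kappa\in(0,1)\cup(1,2)$, there is a real constant $C'$ such that, as $v\downarrow0$,
$$H_\infty(1,v)/C=\sin\delta_2+C'v+r_1\sin\delta_1\,v^\kappa+o(v^\kappa).$$
Suppose that $r_1>0$. If $\kappa<1$, this function is not nonincreasing, which rules out (i). If $1<\kappa<2$, its reciprocal is not convex, which rules out (ii). The case $r_2>0$ is symmetric.

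For $\kappa=1$, $H$ is constant and we take $V=0$. For $\kappa=2$, $H$ is affine with nonnegative coefficients. Then (ii) holds with $V$ equal to an exponential variable times a fixed nonnegative vector.

From now on, $\kappa\in(0,1)\cup(1,2)$ and $r_1,r_2\le0$.

### C.2 The inverse transform of the interaction factor

Let $\check G_j$ be the distribution supported on $[0,\infty)$ whose Laplace transform is $G_j$. By Lemma A.2, for $z>0$,
$$\check G_j(z)=-\int e^{-\tau z}\,\nu(d\tau)\quad(\kappa<1),\qquad \check G_j(z)=\int(\tau+b)\,e^{-\tau z}\,\nu(d\tau)\quad(\kappa>1).$$
So $\check G_j$ is smooth on $(0,\infty)$ and has the sign of $-\alpha$ there. It decays exponentially, as do its derivatives. The bound $\nu([0,T])\le2T\,(P(T)-P(0))$ and (G1) give $\check G_j^{(n)}(z)=O(z^{-1-\kappa-n})$ as $z\downarrow0$.

Let $h$ be the convolution of the law of $Z$ with $\check G_1\otimes\check G_2$. This distribution is supported in the closed quadrant and has Laplace transform $H$. By (4),
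$$K(\partial)h=L_1(\partial)\bigl[\check G_1(z_1)\,\delta_0(z_2)\bigr]+L_2(\partial)\bigl[\delta_0(z_1)\,\check G_2(z_2)\bigr], \tag{C.1}$$
where $\delta_0$ is the Dirac mass.

**Lemma C.1.** *Off the origin, $h$ is a function. It is smooth and satisfies $K(\partial)h=0$ in the open quadrant. It extends continuously from the interior to the open half-axes, with*
$$h(z_1,0)=2r_2\check G_1(z_1),\qquad h(0,z_2)=2r_1\check G_2(z_2).$$
*Moreover, $|h(z)|\le C|z|^{-1-\kappa}e^{-\varepsilon|z|}$ for some $C,\varepsilon>0$.*

*Proof.* We use the following interior elliptic estimate. Suppose that $K(\partial)u=f_0+\partial_1f_1+\partial_2f_2$ in a disc, with bounded $f_i$. Then $u$ is continuous, and for each $n$ its supremum on the concentric disc of half the radius is at most
$$C\Bigl(\sum_i\|f_i\|_\infty+\|u\|_{W^{-n,2}}\Bigr).$$
The constant is uniform for bounded $\mu$.

Near a point of the open $z_1$-axis, take $u=h-2r_2\check G_1(z_1)\mathbf 1_{\{z_2>0\}}$. The coefficient of $\partial_2^2$ in $K(\partial)$ is $\frac12$, so the $\delta_0'(z_2)$ term in (C.1) cancels. What remains is a sum of smooth multiples of $\delta_0(z_2)$ and $\mathbf 1_{\{z_2>0\}}$. Hence $u$ is continuous. Since $u=0$ for $z_2<0$, the boundary value follows. The other axis is symmetric.

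For the bound near the origin, consider $h_T(z)=T^{-1-\kappa}h(z/T)$ with $T\ge1$. Its transform is $T^{1-\kappa}H(T\theta)$. On $\Re\theta=(1,1)$ we have $|\phi_0(T\theta)|\le\phi_0(T,T)=O(T^{-1-\kappa})$. With (G1), this bounds the transform by $C|\theta|^{2\kappa}$, uniformly in $T$. So the $h_T$ are locally bounded in a fixed space $W^{-n,2}$.

They satisfy (C.1) with drift $\mu/T$ and data $T^{-1-\kappa}\check G_j(\cdot/T)$. These data and their derivatives are uniformly bounded on compact subsets of $(0,\infty)$. The interior estimate bounds $h_T$ uniformly on $|z|=1$, which is the claim for $|z|\le1$.

Finally, (G1) and (G4) show that $H$ is polynomially bounded on $\Re\theta\ge(-\varepsilon,-\varepsilon)$ for small $\varepsilon$. Hence $e^{\varepsilon(z_1+z_2)}h\in W^{-n,2}(\mathbb R^2)$ for some $n$. The same estimate, on discs of fixed radius, gives the exponential decay. ∎

### C.3 Positivity

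Assume first that $R\ne I$. The conditions $r_j\le0$ mean that $\delta_j\ge\beta$, and at least one of these inequalities is strict. Therefore $1+\kappa<\pi/\beta$. Choose $\gamma\in(1+\kappa,\pi/\beta)$.

The map $w=\Sigma^{-1/2}z$ takes the quadrant to a wedge of opening $\beta$. It turns $K(\partial)$ into $\frac12\nabla^2-\tilde\mu\cdot\nabla$, where $\tilde\mu=\Sigma^{-1/2}\mu$. Let $\varphi\in[0,\beta]$ be the angle measured from one side of the wedge, and let $\mathrm K_\gamma$ be the modified Bessel function of the second kind. The function
$$U=e^{\tilde\mu\cdot w}\;\mathrm K_\gamma(|\tilde\mu|\,|w|)\,\cos\bigl(\gamma(\varphi-\beta/2)\bigr)$$
is positive on the closed wedge minus its vertex, and it solves $K(\partial)U=0$. Near the vertex it is at least a positive multiple of $|w|^{-\gamma}$.

Fix $\eta>0$ and consider $\operatorname{sgn}(\alpha)h+\eta U$. By Lemma C.1, it is nonnegative on both half-axes, tends to $+\infty$ at the origin, and has nonnegative lower limit at infinity. The operator $K(\partial)$ has no zeroth-order term, so the minimum principle shows that this function is nonnegative. Letting $\eta\downarrow0$ gives $\operatorname{sgn}(\alpha)h\ge0$ off the origin.

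It remains to account for a possible distribution supported at the origin, whose transform is a polynomial.

If $\alpha>0$, the function $h$ is integrable, so $H(\theta)-\int e^{-\theta\cdot z}h(z)\,dz$ is a polynomial. Both terms tend to zero along every ray in $(0,\infty)^2$, so the polynomial vanishes. Thus (i) holds, and $V$ has density $h/H(0)$.

If $-1<\alpha<0$, the function $|z|\,|h(z)|$ is integrable, so $H(\theta)-\int(1-e^{-\theta\cdot z})|h(z)|\,dz$ is a polynomial. Both terms grow sublinearly along every such ray, so the polynomial is constant:
$$H(\theta)=H(0)+\int(1-e^{-\theta\cdot z})\,|h(z)|\,dz.$$
Thus (ii) holds. The vector $V$ is the value of a bivariate subordinator with Lévy density $|h|$ at an independent exponential time of rate $H(0)$.

For $R=I$, let $\delta_1\downarrow\beta$ with the other angles fixed. For $\delta_1$ close to $\beta$, condition (1) holds and $\alpha$ stays in the same open interval. By Lemma A.1, (4) and the maximum principle, the functions $H/H(0)$ converge locally uniformly on $\mathbb C_+^2$ to the corresponding function for $R=I$. That function is continuous at the origin with value one. The continuity theorem for Laplace transforms completes the proof. ∎

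## D Proof of Proposition 1

For $R=I_d$, time reversal gives
$$Z\overset d=\Bigl(\sup_{t\ge0}\,(B_i(t)-t)\Bigr)_{i\le d}.$$
This formula also defines $Z$ at $\rho_0=-1/(d-1)$. There $B=B^0$ is an isotropic Brownian motion in the hyperplane $\mathbf 1^\perp$.

For $\rho>\rho_0$, write $B=aB^0+bW\mathbf 1$ with an independent standard Brownian motion $W$. As $\rho\downarrow\rho_0$, we have $(a,b)\to(1,0)$. The suprema then converge almost surely, because Brownian paths grow sublinearly. So the transforms converge locally uniformly on $\mathbb C_+^d$. By Hurwitz's theorem, it suffices to find a zero at $\rho=\rho_0$.

Let $D=\{v\in\mathbf 1^\perp:\ v_i>-1\text{ for all }i\}$, a bounded simplex. Write $z=s(\mathbf 1+v)$ with $s>0$ and $v\in D$. The event $Z\le z$ says that $(sv-B^0(t))/(s+t)$ stays in $\overline D$. Under the time change $t\mapsto1/s-1/(s+t)$, this process is a Brownian bridge from $v$ to $0$ of duration $1/s$ (Doob, 1949).

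Let $p_t$ and $p^D_t$ be the free and Dirichlet heat kernels of $B^0$. Let $\lambda>0$ and $\psi>0$ be the principal Dirichlet eigenvalue and eigenfunction on $D$. The eigenfunction expansion gives, uniformly in $v$ as $s\downarrow0$,
$$\mathbb P(Z\le z)=\frac{p^D_{1/s}(v,0)}{p_{1/s}(v,0)}=C\,s^{-(d-1)/2}e^{-\lambda/s}\bigl(\psi(v)+o(1)\bigr).$$

Now use the identity
$$\phi_0(\theta)=\theta_1\cdots\theta_d\int e^{-\theta\cdot z}\,\mathbb P(Z\le z)\,dz$$
at $\theta=T\mathbf 1+\sqrt T\,\zeta\,(1,-1,0,\dots,0)$, with $\zeta\in\mathbb C$. Substitute $s=u/\sqrt T$. The exponential weight in $u$ is $\exp(-\sqrt T\,(ud+\lambda/u))$, which concentrates at $u_*=\sqrt{\lambda/d}$. The range $s\ge1$ is negligible, since probabilities are at most one. Laplace's method gives, locally uniformly in $\zeta$ as $T\to\infty$,
$$\frac{\phi_0(\theta)}{\phi_0(T\mathbf 1)}\longrightarrow\frac{\int_De^{-\zeta u_*(v_1-v_2)}\,\psi(v)\,dv}{\int_D\psi(v)\,dv}.$$

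The limit is the transform of a compactly supported law that is not a point mass. It is entire of exponential type. If it had no zero, Hadamard's theorem would make it a pure exponential, which is the transform of a point mass. So it has a zero. By Hurwitz's theorem, for all large $T$ the function $\phi_0(\theta)$ vanishes at some $\zeta$ in a fixed bounded set. The corresponding $\theta$ lies in $\mathbb C_+^d$. ∎
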